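# A Transposition Theorem for Derivative-Bounded Systems and the Exact Topology-Independent PID Region for Second-Order Nonlinear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic-plus-integral Lyapunov functions work well for nonlinearities of one scalar argument, but the uncertainty classes of PID theory contain functions of several variables. This letter reduces the second case to the first. Consider an autonomous system whose scalar-valued nonlinearities have gradients in compact convex sets. If the transposed family, in which each nonlinearity has one argument, admits a uniform exponential certificate of this type, then the original system is globally exponentially stable. The construction is applied to networks of scalar second-order agents. The coupling may be non-additive, and its position and velocity derivatives are bounded by $w_{ij}M_1$ and $w_{ij}M_2$, where $(w_{ij})$ has spectral radius below one. For non-affine agents with one-sided bounds on their own derivatives, a decentralized PID controller regulates all such networks, of every size and directed topology, if and only if one cubic is Hurwitz and satisfies one frequency inequality. For agents with unit input gain and two-sided bounds, an analogous test is necessary and sufficient for every finite-dimensional linear time-invariant local controller.

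## I. Introduction

Which fixed gains regulate a network of uncertain nonlinear agents when only bounds on partial derivatives are known? The question belongs to the capability theory of feedback [1]. For one second-order agent, Zhao and Guo [2] and Zhang and Guo [3] gave sufficient PID regions, and Yao [4] enlarged them with an endpoint-balanced quadratic-plus-integral certificate. Yao also located the limit of this method: differentiating a certificate that follows the local slope of the nonlinearity produces terms that the class does not bound. He proposed the multi-agent problem as future work.

Zhao, Zhu, and Guo [5] have since found the exact region for one non-affine agent, using a viscosity solution of a planar Hamilton–Jacobi equation. They also settled affine vector systems with two symmetric partial Jacobians, and showed that unrestricted skew parts defeat all diagonal gains. Zhao [6] found the exact region under spectral-norm bounds in dimension at least two, where a common quadratic Lyapunov function suffices. Directed networks with a bound on each link are not symmetric, and replacing the link bounds by norm bounds loses information. The multi-agent conditions of [3], [7] are only sufficient.

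This letter approaches the difficulty raised in [4] by transposition. A function with many arguments and one value is replaced by a function with one argument and many values, to which integral terms apply directly. No change of variables relates the two systems. Instead, we construct a nonlinear adjoint along each trajectory and prove that it pairs exactly with the velocity of that trajectory.

There are three contributions.

1. For autonomous systems of any dimension with compact convex gradient bounds, a uniform integral-type certificate for the transposed family proves global exponential stability (Theorem 1). In particular, a Krasovskii matrix may depend on the local gradients in a prescribed way, with no term for its time derivative (Corollary 1).
2. We find all PID gains that regulate every network of non-affine agents under one-sided local bounds and weighted link bounds (Theorem 2). The uncoupled case is the scalar theorem of [5].
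3. For unit input gain and two-sided bounds, we characterize all finite-dimensional linear time-invariant local controllers that regulate every network (Theorem 3).

Exactness in Theorems 2 and 3 refers to the whole class of networks, not to one fixed graph.

Several ingredients have precedents. The certificates are of Lur'e–Postnikov type [8], and the one used for PID follows a classical pattern for third-order equations [9]. Transposition is known to preserve stability of linear differential inclusions [10], but that setting discards time invariance. Our adjoint uses the standard coding of a tree by the excursions of a function, together with the fact that tree-like paths enclose no area [11]. A linear auxiliary equation solved from the final time appears in [5, Lemma 3.2].

Section II defines the classes, Section III states the results, and Section IV proves them. Section V discusses the mechanism, Section VI gives an example, and Section VII concludes.

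*Notation.* The Euclidean norm is $|\cdot|$, the spectral radius is $\rho(\cdot)$, the imaginary unit is $\mathrm i$, and $a_+=\max(a,0)$. Inequalities between symmetric matrices refer to definiteness, and those between vectors are entrywise.

## II. Problem Formulation

Consider $N$ agents

$$
\dot x_{1i}=x_{2i},\qquad \dot x_{2i}=f_i(x_1,x_2,u_i),\qquad i=1,\dots,N, \tag{1}
$$

where $x_1,x_2\in\mathbb R^N$ and the functions $f_i\in C^1(\mathbb R^{2N+1})$ are unknown. Fix $L_1,L_2,M_1,M_2\ge0$. The local bounds are

$$
\frac{\partial f_i}{\partial x_{1i}}\le L_1,\qquad \frac{\partial f_i}{\partial x_{2i}}\le L_2,\qquad \frac{\partial f_i}{\partial u_i}\ge1, \tag{2}
$$

and the link bounds are

$$
\Big|\frac{\partial f_i}{\partial x_{1j}}\Big|\le w_{ij}M_1,\qquad \Big|\frac{\partial f_i}{\partial x_{2j}}\Big|\le w_{ij}M_2 . \tag{3}
$$

All bounds are global. We consider two classes. In both, $N$ is arbitrary and $W=(w_{ij})$ is any constant matrix with nonnegative entries and $\rho(W)<1$.

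- $\mathcal N_{L,M}$ consists of the networks satisfying (2), and (3) for $j\ne i$.
- $\mathcal A_M$ consists of the networks with $\partial f_i/\partial u_i\equiv1$ that satisfy (3) for all $i,j$, including $j=i$.

Let $y^*\in\mathbb R^N$ be a set point and $e=y^*-x_1$. A controller *regulates* a class if, for every network in it and every $y^*$, the closed loop has a globally asymptotically stable equilibrium at which $e=0$.

The decentralized PID controller is

$$
\dot\xi_i=e_i,\qquad u_i=k_Pe_i+k_I\xi_i+k_D\dot e_i. \tag{4}
$$

With the shifted gains of [4], put

$$
k=k_I,\quad p=k_P-L_1,\quad q=k_D-L_2,\quad \chi(s)=s^3+qs^2+ps+k. \tag{5}
$$

For $\mathcal A_M$ we allow any controller

$$
\dot\xi_i=A_c\xi_i+B_c(e_i,\dot e_i)^\top,\qquad u_i=C_c\xi_i+D_c(e_i,\dot e_i)^\top, \tag{6}
$$

with $\xi_i$ of any finite dimension. This includes filtered PID, linear observer-based error feedback, and linear actuator dynamics. With $X_i=(e_i,\dot e_i,\xi_i)$ and $h_i=u_i-f_i$, each agent becomes

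$$
\dot X_i=A_0X_i+b_0h_i(e,\dot e). \tag{7}
$$

Here $b_0$ is the unit vector along $\dot e_i$. Let $c_0$ be the unit vector along $e_i$, and set $H(s)=c_0^\top(sI-A_0)^{-1}b_0$.

Both closed loops have the form

$$
\dot X=AX+\sum_{i=1}^N b_ih_i(X),\qquad \nabla h_i(X)\in\mathcal K_i\ \text{ for all }X\in\mathbb R^n, \tag{8}
$$

where $h_i\in C^1(\mathbb R^n)$ and $\mathcal K_i\subset\mathbb R^n$ is closed and convex. The *transposed family* is

$$
\dot P=A^\top P+\sum_{i=1}^N\Phi_i(\sigma_i),\qquad \sigma_i=b_i^\top P. \tag{9}
$$

A map $\Phi_i\in C^1(\mathbb R;\mathbb R^n)$ is *admissible* if $\Phi_i(0)=0$ and $\Phi_i'(r)\in\mathcal K_i$ for all $r$. We use certificates

$$
V=V_0\big(P,\Phi_1(\sigma_1),\dots,\Phi_N(\sigma_N)\big)+\sum_i\int_0^{\sigma_i}G_i\big(r,\Phi_i(r),\Phi_i'(r)\big)\,dr, \tag{10}
$$

where $V_0$ is a fixed $C^1$ function and the $G_i$ are fixed continuous functions.

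## III. Main Results

The first theorem transfers a certificate from (9) to (8).

**Theorem 1 (transposition).** *Let the sets $\mathcal K_i$ be compact and convex. Suppose there are a certificate (10) and constants $\underline c,\overline c,\lambda>0$ such that, for all admissible $\Phi_1,\dots,\Phi_N$ and all $P$,*

$$
\underline c|P|^2\le V\le\overline c|P|^2,\qquad \dot V\le-2\lambda V\ \text{ along (9)}. \tag{11}
$$

*Then every system (8) has a globally exponentially stable equilibrium, and its solutions satisfy*

$$
|\dot X(t)|\le\sqrt{\overline c/\underline c}\,\exp(-\lambda t)\,|\dot X(0)|,\qquad t\ge0. \tag{12}
$$

**Corollary 1.** *Let the $\mathcal K_i$ be compact and convex, $Y_0$ symmetric, and $g_i:\mathcal K_i\to\mathbb R$ continuous. Put*

$$
J(\kappa)=A+\sum_ib_i\kappa_i^\top,\qquad Y(\kappa)=Y_0+\sum_ig_i(\kappa_i)b_ib_i^\top .
$$

*Suppose that for all $\kappa\in\mathcal K_1\times\dots\times\mathcal K_N$,*

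$$
Y(\kappa)>0,\qquad J(\kappa)Y(\kappa)+Y(\kappa)J(\kappa)^\top<0. \tag{13}
$$

*Then every system (8) has a globally exponentially stable equilibrium.*

*Remark 1.* For constant $g_i$, this is Krasovskii's criterion [8]. Some restriction on $Y(\kappa)$ is unavoidable. Without one, the statement would imply Kalman's conjecture, which fails in dimension four [12].

For networks, the test systems are the linear rings

$$
f_i=L_1x_{1i}+L_2x_{2i}+u_i+w\,(M_1x_{1,i+1}+M_2x_{2,i+1}), \tag{14}
$$

with $N\ge2$, $0\le w<1$, and indices taken modulo $N$.

**Theorem 2.** *For the PID controller (4), the following are equivalent.*

*(i) It regulates $\mathcal N_{L,M}$.*

*(ii) It regulates all rings (14).*

*(iii) The gains satisfy $k>0$, $q>0$, $pq>k$, and*

$$
|\chi(\mathrm i\omega)|\ge\omega\sqrt{M_1^2+M_2^2\omega^2}\qquad\text{for all }\omega>0. \tag{15}
$$

**Theorem 3.** *The controller (6) regulates $\mathcal A_M$ if and only if $A_0$ is Hurwitz, $H(0)=0$, and*

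$$
\sup_{\omega\in\mathbb R}\big|(M_1+\mathrm i\omega M_2)H(\mathrm i\omega)\big|\le1. \tag{16}
$$

*In that case each closed loop is globally exponentially stable.*

*Remark 2.* The sufficiency proofs treat the agents one at a time. They remain valid when each agent has its own constants $L_1,L_2,M_1,M_2$ and its own controller, provided each passes its own test.

When $M_1=M_2=0$, condition (15) is void and Theorem 2 gives the region of [5, Theorem 2.3]. To compare with norm bounds, take $L_1=L_2=0$ and put $c(s)=k_Ds^2+k_Ps+k_I$. For Jacobian norm bounds $M_1,M_2$ and unit lower input bound, the region of [6, Proposition 2 and Theorem 2] requires

$$
|c(\mathrm i\omega)|^2-k_P\omega^4>\omega(M_1+M_2\omega)\,|c(\mathrm i\omega)|\qquad\text{for all }\omega>0. \tag{17}
$$

The left side equals $\operatorname{Re}[\chi(\mathrm i\omega)\overline{c(\mathrm i\omega)}]$. Hence (17) implies $|\chi(\mathrm i\omega)|>\omega(M_1+M_2\omega)$. This weight exceeds the one in (15) by a factor of up to $\sqrt2$. Condition (17) is exact for its own class, which also allows coupling between inputs.

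## IV. Proofs of Main Results

### A. Proof of Theorem 1

*Excursion profiles.* Let $h\in C^1(\mathbb R^n)$ have its gradient in a closed convex set $\mathcal K$, and let $Z\in C^1([0,T];\mathbb R^n)$. For an interval $I\subset[0,T]$ with endpoints $t_-\le t_+$, define

$$
\kappa(I)=\int_0^1\nabla h\big((1-\theta)Z(t_-)+\theta Z(t_+)\big)\,d\theta\in\mathcal K. \tag{18}
$$

This vector is bounded and depends continuously on the endpoints. It satisfies $\int_I\frac{d}{dt}h(Z)\,dt=\int_I\kappa(I)^\top\dot Z\,dt$.

Let $\sigma:[0,T]\to\mathbb R$ be continuous. For $r\neq0$ put $O_r=\{t:\sigma(t)/r>1\}$. If $r$ lies strictly between $0$ and $\sigma(t)$, let $I(t,r)$ be the connected component of $O_r$ containing $t$. The *profile* at time $t$ is

$$
\Phi^t(r)=\int_0^r\kappa\big(I(t,r')\big)\,dr',\qquad r\text{ between }0\text{ and }\sigma(t). \tag{19}
$$

Write $\varphi(t)=\Phi^t(\sigma(t))$.

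The endpoints of $I(t,r)$ are semicontinuous in $(t,r)$, so the integrand is jointly measurable. They are also monotone in $r$. Therefore $\kappa(I(t,r))$ has a limit $\hat\kappa(t)\in\mathcal K$ as $r\to\sigma(t)$. If $\sigma(t)=0$, set $\hat\kappa(t)=\nabla h(Z(t))$.

**Lemma 1.** *(a) One has*

$$
\int_0^T\sigma\,\frac{d}{dt}h(Z)\,dt=\int_0^T\varphi^\top\dot Z\,dt. \tag{20}
$$

*(b) For continuous $G$, the function $\Gamma(t)=\int_0^{\sigma(t)}G(r,\Phi^t(r),(\Phi^t)'(r))\,dr$ is continuous. If $\sigma\in C^1$, then $\Gamma$ is Lipschitz and*

$$
\dot\Gamma=G(\sigma,\varphi,\hat\kappa)\,\dot\sigma\quad\text{a.e.} \tag{21}
$$

*In particular, $\varphi$ is continuous, and for $\sigma\in C^1$ it is Lipschitz with $\dot\varphi=\hat\kappa\dot\sigma$ a.e.*

*(c) If $\sigma^{(m)}\to\sigma$ uniformly, then $\varphi^{(m)}(t)\to\varphi(t)$ for each $t$.*

*Proof.* (a) Summing the identity after (18) over the components of $O_r$ gives

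$$
\int_{O_r}\frac{d}{dt}h(Z)\,dt=\int_{O_r}\kappa(I(t,r))^\top\dot Z\,dt .
$$

Multiply by $\operatorname{sgn}r$ and integrate in $r$. Fubini's theorem yields (20).

(b) Let $\underline\sigma$ be the value of least modulus taken by $\sigma$ between $t'$ and $t$. For $r$ strictly between $0$ and $\underline\sigma$, we have $I(t,r)=I(t',r)$, so the two profiles agree there. Writing $G^t$ for the integrand at time $t$,

$$
\Gamma(t)-\Gamma(t')=\int_{\underline\sigma}^{\sigma(t)}G^t\,dr-\int_{\underline\sigma}^{\sigma(t')}G^{t'}dr. \tag{22}
$$

The integrands are uniformly bounded. Thus $|\Gamma(t)-\Gamma(t')|$ is at most a constant times the oscillation of $\sigma$ between $t'$ and $t$. This proves continuity, the Lipschitz property, and (21) wherever $\dot\sigma=0$.

The points with $\sigma=0\ne\dot\sigma$ are isolated. At any remaining interior point, let $t'\to t$ from the side on which $|\sigma|$ is smaller. Then $\underline\sigma=\sigma(t')$, and (22) shows that the one-sided derivative is the right side of (21). Since $\Gamma$ is differentiable almost everywhere, (21) follows.

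(c) Suppose $\sup|\sigma^{(m)}-\sigma|<\varepsilon$ and $\varepsilon<r<\sigma(t)-\varepsilon$. Then

$$
I(t,r+\varepsilon)\subset I^{(m)}(t,r)\subset I(t,r-\varepsilon).
$$

A monotone function has at most countably many discontinuities. Hence the endpoints of $I^{(m)}(t,r)$ converge to those of $I(t,r)$ for almost every $r$. Negative levels are treated in the same way, and dominated convergence applies. ∎

*The adjoint.* The next lemma does not need compactness of $\mathcal K_i$.

**Lemma 2.** *Let $X\in C^1([t_0,t_1];\mathbb R^n)$ satisfy $\dot X=AX+\sum_ib_i\big(h_i(X)+d_i(t)\big)$, with $h_i$ as in (8) and $d_i$ Lipschitz. Put $T=t_1-t_0$ and $Z(t)=X(t_1-t)$. For every $P_0$ there is $P\in C^1([0,T];\mathbb R^n)$ such that*

$$
\dot P=A^\top P+\sum_i\varphi_i(t),\qquad P(0)=P_0, \tag{23}
$$

*where $\varphi_i$ is built as above from $h_i$, $Z$, and $\sigma_i=b_i^\top P$. Moreover,*

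$$
P_0^\top\dot X(t_1)=P(T)^\top\dot X(t_0)+\sum_i\int_0^T\sigma_i(t)\,\dot d_i(t_1-t)\,dt. \tag{24}
$$

*Proof.* The vectors (18) are bounded independently of $P$. So there is a constant $C$ such that, for every continuous $P$, the right side of (23) has norm at most $C|P(t)|$.

The map $P\mapsto P_0+\int_0^t(A^\top P+\sum_i\varphi_i)$ therefore sends the closed convex set of continuous functions with $|P(t)|\le|P_0|\exp(Ct)$ into an equi-Lipschitz subset of itself. It is continuous by Lemma 1(c) and dominated convergence. Schauder's theorem gives a fixed point, which is $C^1$ by Lemma 1(b).

Since $-\dot Z=AZ+\sum_ib_i\big(h_i(Z)+d_i(t_1-t)\big)$, we have almost everywhere

$$
\frac{d}{dt}\big(-P^\top\dot Z\big)=\sum_i\Big[\sigma_i\frac{d}{dt}h_i(Z)-\varphi_i^\top\dot Z-\sigma_i\,\dot d_i(t_1-t)\Big].
$$

Integrate over $[0,T]$. The first two terms cancel by (20), which leaves (24). ∎

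*Transfer of the certificate.* The vector field (8) is globally Lipschitz, so its solutions are global. Apply Lemma 2 to a solution on $[0,T]$, with $d_i=0$. Let $V(t)$ be (10) evaluated at $P(t)$ with the profiles $\Phi_i^t$.

For admissible maps, the derivative of (10) along (9) is a continuous function of $P$, $\Phi_i(\sigma_i)$, and $\Phi_i'(\sigma_i)$. By Lemma 1(b), $V(t)$ is Lipschitz, and $\dot V(t)$ is almost everywhere the same function of $P(t)$, $\varphi_i(t)$, and $\hat\kappa_i(t)$.

Fix $t$. Extend $r\mapsto\kappa_i(I_i(t,r))$ to $\mathbb R$ by the constant $\hat\kappa_i(t)$. Mollify it with nonnegative kernels and integrate from $0$. The resulting maps are admissible because $\mathcal K_i$ is closed and convex. Their derivatives converge boundedly almost everywhere to the extended function, and to $\hat\kappa_i(t)$ at its continuity point $r=\sigma_i(t)$. Passing to the limit shows that $V(t)$ satisfies (11), with the differential inequality holding almost everywhere.

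It follows that $|P(T)|\le\sqrt{\overline c/\underline c}\exp(-\lambda T)|P_0|$. Taking $P_0=\dot X(T)$ in (24) gives (12).

*Convergence.* By (12), each solution converges to an equilibrium. The difference of two equilibria lies in the kernel of some $J(\kappa)$, by the mean value formula. The linear maps $\Phi_i(r)=\kappa_ir$ are admissible, so (11) makes $J(\kappa)^\top$ Hurwitz. The equilibrium $X^*$ is therefore unique. Integrating (12) over $[t,\infty)$ and using $|\dot X(0)|\le C|X(0)-X^*|$ proves global exponential stability. ∎

### B. Proof of Corollary 1

Extend each $g_i$ to a bounded continuous function on $\mathbb R^n$, and take

$$
V=\tfrac12P^\top Y_0P+\sum_i\int_0^{\sigma_i}r\,g_i\big(\Phi_i(r)/r\big)\,dr .
$$

The function $(r,v)\mapsto r\,g_i(v/r)$ extends continuously by zero at $r=0$, so $V$ has the form (10).

Since $\Phi_i(r)/r\in\mathcal K_i$, the mean value theorem for integrals gives $V=\frac12P^\top Y(\bar\kappa)P$ for some $\bar\kappa_i\in\mathcal K_i$. Put $\kappa_i=\Phi_i(\sigma_i)/\sigma_i$, read as $\Phi_i'(0)$ when $\sigma_i=0$. Then $\nabla V=Y(\kappa)P$ and $\dot P=J(\kappa)^\top P$. Thus (13) and compactness give (11). ∎

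### C. A coupling estimate

The following computations use only slope bounds and the chain rule. By Lemma 1(b), they hold both for admissible maps and, almost everywhere, for the profiles of Lemma 2. Outside an integral, a component of $\Phi_i$ is evaluated at $\sigma_i$. For profiles, its prime then denotes the matching component of $\hat\kappa_i$.

Let $\alpha_{ij}$ and $\beta_{ij}$ be the components of $\Phi_i$ along $e_j$ and $\dot e_j$. For $\mathcal N_{L,M}$ we use this definition only for $j\ne i$, and set $\alpha_{ii}=\beta_{ii}=0$. By (3), $|\alpha_{ij}'|\le w_{ij}M_1$ and $|\beta_{ij}'|\le w_{ij}M_2$. Fix $\vartheta$ with $\rho(W)<\vartheta<1$, and put

$$
m_1=\vartheta M_1,\qquad m_2=\vartheta M_2,\qquad \psi_j=\sum_i(\alpha_{ij}+\dot\beta_{ij}).
$$

**Lemma 3.** *There are constants $a_i>0$, depending only on $W$ and $\vartheta$, and integral terms $\Gamma_i$ of the type in (10), such that $|\Gamma_i|\le m_1m_2\sigma_i^2$ and*

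$$
\sum_ja_j\psi_j^2\le\sum_ia_i\big(m_1^2\sigma_i^2+m_2^2\dot\sigma_i^2+\dot\Gamma_i\big). \tag{25}
$$

*Proof.* The vectors $\ell=(\vartheta I-W)^{-1}\mathbf 1$ and $\hat\ell=(\vartheta I-W^\top)^{-1}\mathbf 1$ are positive. They satisfy $W\ell\le\vartheta\ell$ and $W^\top\hat\ell\le\vartheta\hat\ell$. Terms with $w_{ij}=0$ vanish and are omitted below. The Cauchy–Schwarz inequality gives

$$
\psi_j^2\le\vartheta\hat\ell_j\sum_i\frac{(\alpha_{ij}+\dot\beta_{ij})^2}{w_{ij}\hat\ell_i}.
$$

With $a_i=\ell_i/\hat\ell_i$ and $\gamma_{ij}=\vartheta\ell_j/(w_{ij}\ell_i)$, we obtain

$$
\sum_ja_j\psi_j^2\le\sum_ia_i\sum_j\gamma_{ij}(\alpha_{ij}+\dot\beta_{ij})^2,\qquad \sum_j\gamma_{ij}w_{ij}^2\le\vartheta^2 .
$$

Expand the squares. The mixed terms add up to $\dot\Gamma_i$, where

$$
\Gamma_i=2\sum_j\gamma_{ij}\int_0^{\sigma_i}\alpha_{ij}\beta_{ij}'\,dr .
$$

The slope bounds now give both claims. ∎

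### D. Proof of Theorem 2

The rings belong to $\mathcal N_{L,M}$, so (i) implies (ii).

*Necessity.* Assume (ii). The case $w=0$ shows that $\chi$ is Hurwitz, that is, $k>0$, $q>0$, and $pq>k$. Put $F(s)=(M_1+M_2s)s/\chi(s)$.

If (15) fails, the open set $\{\operatorname{Re}s>0,\ |F(s)|>1\}$ is nonempty. The nonconstant analytic function $1/F$ maps it onto an open subset of the unit disk. This subset contains a point $w\zeta$ with $0\le w<1$ and $\zeta^N=1$ for some $N\ge2$. For $y^*=0$, the corresponding ring has the growing mode $e_i(t)=\zeta^i\exp(st)$. This contradicts (ii).

It remains to prove that (iii) implies (i). Fix a network and a set point.

*Choice of parameters.* We claim that there are $\mu\in(0,p]$ and $\nu\in(0,q]$ with

$$
\delta_1:=2\mu p-\mu^2-2\nu k>m_1^2,\qquad \delta_2:=2\nu q-\nu^2-2\mu>m_2^2. \tag{26}
$$

For $\omega>0$, the maximum of $\delta_1+\omega^2\delta_2$ over $[0,p]\times[0,q]$ is

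$$
D(\omega)=(p-\omega^2)_+^2+(q\omega^2-k)_+^2/\omega^2 .
$$

It is positive because $k/q<p$. For $k/q\le\omega^2\le p$ it equals $|\chi(\mathrm i\omega)|^2/\omega^2$, so (15) gives $D\ge M_1^2+M_2^2\omega^2$ there. This inequality extends to all $\omega>0$, since $D$ decreases for $\omega^2\le k/q$ and $D/\omega^2$ increases for $\omega^2\ge p$. The limits $\omega\to0$ and $\omega\to\infty$ give $\max\delta_1=p^2\ge M_1^2$ and $\max\delta_2=q^2\ge M_2^2$.

Since $\vartheta<1$ and $D,p,q>0$, every convex combination of $\delta_1-m_1^2$ and $\delta_2-m_2^2$ has a positive maximum. Both functions are concave, so the minimax theorem gives a point where both are positive. At such a point $\mu,\nu>0$. This proves (26).

*The adjoint agent.* In the coordinates $X=(x,y,z)=(\xi,e,\dot e)$, the closed loop is $\dot x=y$, $\dot y=z$, $\dot z_i=h_i(X)$, where

$$
h_i=-f_i(y^*-y,\,-z,\,kx_i+k_Py_i+k_Dz_i).
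$$

Write the components of $\Phi_i$ along $x_i,y_i,z_i$ as $-kE_i,-R_i,-Q_i$. Put $f_u=\partial f_i/\partial u_i\ge1$. By (2) and $L_1,L_2\ge0$, the derivative of $-h_i$ in $x_i$ equals $kf_u$, and its derivatives in $y_i$ and $z_i$ are at least $pf_u$ and $qf_u$. These linear inequalities survive the averaging in (18), so

$$
E_i'\ge1,\qquad R_i'\ge pE_i',\qquad Q_i'\ge qE_i'. \tag{27}
$$

For $P_j=(\eta_j,\tau_j,\sigma_j)$, equation (23) reads

$$
\dot\eta_j=-kE_j,\qquad \dot\tau_j=\eta_j-R_j+\sum_i\alpha_{ij},\qquad \dot\sigma_j=\tau_j-Q_j+\sum_i\beta_{ij}.
$$

Hence $v_j=\dot\sigma_j$ is Lipschitz. Dropping the agent index,

$$
\dot\eta=-kE,\qquad \dot v=\eta-R-Q'v+\psi. \tag{28}
$$

For each agent define

$$
U=\nu v^2+2\mu Ev+\frac\mu k\eta^2-2\nu\eta\sigma+2\int_0^\sigma\big(\nu R+\mu EQ'-\mu\nu E\big)\,dr. \tag{29}
$$

*Positive definiteness.* By (27) and $\mu\le p$, the last term of (29) is at least $\mu qE^2+\nu(p-\mu)\sigma^2$. Completing the squares in $v$ and $\eta$ leaves

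$$
\Big(\frac{\mu\delta_2}{2\nu}+\frac{\mu\nu}2\Big)E^2+\Big(\frac{\nu\delta_1}{2\mu}-\frac{\mu\nu}2\Big)\sigma^2 .
$$

Since $E^2\ge\sigma^2$, the arithmetic–geometric mean inequality gives

$$
U\ge\nu\Big(v+\frac\mu\nu E\Big)^2+\frac\mu k\Big(\eta-\frac{\nu k}\mu\sigma\Big)^2+\sqrt{\delta_1\delta_2}\,\sigma^2. \tag{30}
$$

*Derivative estimate.* Along (28),

$$
\dot U=2\psi(\nu v+\mu E)-2\mu\nu Ev-2(\nu Q'-\mu E')v^2-2\mu ER+2\nu kE\sigma .
$$

The first two terms add up to at most $\psi^2+\nu^2v^2+\mu^2E^2$. From $\delta_2>0$ we get $\nu q>\mu$, so (27) gives $\nu Q'-\mu E'\ge\nu q-\mu$. It also gives $ER\ge pE^2$ and $E\sigma\le E^2$. Therefore

$$
\dot U\le\psi^2-\delta_1E^2-\delta_2v^2. \tag{31}
$$

Set $V=\sum_ia_i(U_i-\Gamma_i)$. From now on $\sigma,v,\eta$ denote vectors in $\mathbb R^N$. Lemma 3, (26), (30), and (31) yield

$$
V\ge\varepsilon|\sigma|^2,\qquad \dot V\le-\varepsilon\big(|\sigma|^2+|v|^2\big), \tag{32}
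$$

with $\varepsilon>0$ independent of the trajectory and of the time interval. The gradient sets are unbounded here, so we finish with Lemma 2 rather than Theorem 1.

*Boundedness.* Take a maximal solution starting at time $0$. Extend $x$ to $[-1,0]$ by a polynomial that matches its derivatives of orders $0$ to $3$ at $0$, and whose derivatives of orders $1$ to $3$ vanish at $-1$. Then $X=(x,\dot x,\ddot x)$ is $C^1$ and $\dot X(-1)=0$. The functions $d_i=\dot z_i-h_i(X)$ are Lipschitz and vanish for $t\ge0$.

Let $t_1\ge0$ lie in the interval of existence. Apply Lemma 2 on $[-1,t_1]$, choosing a unit vector $P_0$ with zero $z$-components such that $P_0^\top\dot X(t_1)=|(y(t_1),z(t_1))|$. Below, constants may depend on the solution but not on $t_1$. Identity (24) gives

$$
|(y(t_1),z(t_1))|\le C\max_{t_1\le t\le t_1+1}|\sigma(t)|. \tag{33}
$$

Since $\sigma(0)=0$, all profile terms vanish at time $0$, so $V(0)\le C$. By (32) and (33), $|(y,z)|\le C_0$ for some $C_0$. Thus $x$ grows at most linearly and the solution is global.

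Let $C_1$ bound $|h_i|$ on $\{x=0,\ |(y,z)|\le C_0\}$. The function $h_i$ depends on $x$ only through $x_i$, with slope at most $-k$. If $x_i(t)\ge C_0$, it follows that

$$
-2C_0\le z_i(t+1)-z_i(t)\le C_1-k\big(x_i(t)-C_0\big).
$$

This bounds $x_i$ from above, and the lower bound is symmetric.

*Convergence.* The trajectory is bounded, so the slopes (18) are bounded independently of $t_1$. By (29), (30), and $\sqrt{\delta_1\delta_2}>m_1m_2$, the function $V$ is now comparable to $|\eta|^2+|v|^2+|\sigma|^2$. Also, (28) gives

$$
\frac{d}{dt}\big(-\eta^\top v\big)\le-\tfrac12|\eta|^2+C\big(|\sigma|^2+|v|^2\big).
$$

For small $\varepsilon'>0$, the function $V-\varepsilon'\eta^\top v$ is comparable to $V$ and decays exponentially, with constants independent of $t_1$. By (33), $(y,z)$ tends to zero exponentially. Hence $x$ converges, and the limit of $X$ is an equilibrium.

The equilibrium is unique because each $f_i(y^*,0,\cdot)$ is an increasing bijection of $\mathbb R$. The linearization at the equilibrium is the closed loop of a linear network in $\mathcal N_{L,M}$. All its solutions tend to zero by what we have just proved, so it is Hurwitz. The equilibrium is therefore stable as well as globally attractive. ∎

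### E. Proof of Theorem 3

*Necessity.* The single agent $f_1=u_1$ shows that $A_0$ is Hurwitz. The agent $f_1=u_1-1$ has equilibrium error $H(0)$, so $H(0)=0$. If (16) fails, repeat the ring argument with $L_1=L_2=0$ and $F=(M_1+M_2s)H$. It gives the growing mode $X_i=\zeta^i\exp(st)(sI-A_0)^{-1}b_0$.

*Sufficiency.* The bounds (3) define compact convex sets $\mathcal K_i$. The transposed family is

$$
\dot P_j=A_0^\top P_j+c_0\sum_i\alpha_{ij}+b_0\sum_i\beta_{ij}.
$$

Put $S_j=P_j+c_0\sum_i\beta_{ij}$. Since $A_0^\top c_0=b_0$ and $b_0^\top c_0=0$,

$$
\dot S_j=A_0^\top S_j+c_0\psi_j,\qquad \sigma_j=b_0^\top S_j,\qquad \dot\sigma_j=b_0^\top A_0^\top S_j .
$$

The transfer function from $\psi_j$ to $m_1\sigma_j+m_2\dot\sigma_j$ is $(m_1+m_2s)H(s)$. Its $H_\infty$ norm is at most $\vartheta<1$, and $A_0$ is Hurwitz. The strict bounded real lemma [13] then gives $Y>0$ and $\varepsilon>0$ such that

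$$
\frac{d}{dt}\big(S_j^\top YS_j\big)\le\psi_j^2-(m_1\sigma_j+m_2\dot\sigma_j)^2-\varepsilon|S_j|^2 .
$$

Take

$$
V=\sum_ia_i\big(S_i^\top YS_i+m_1m_2\sigma_i^2-\Gamma_i\big),
$$

which has the form (10). By Lemma 3, $V$ is comparable to $|S|^2$ and $\dot V\le-\varepsilon\sum_ia_i|S_i|^2$. Moreover, $|S-P|\le C|\sigma|\le C\min(|S|,|P|)$, so $|S|$ and $|P|$ are comparable. All constants are uniform over admissible maps, and Theorem 1 applies. At the equilibrium, $e_i=H(0)h_i=0$. ∎

## V. Interpretation

### A. Geometric interpretation

The usual adjoint equation evaluates the gradient at the current state. It therefore treats the gradient as an arbitrary time-varying coefficient. The adjoint (23) assigns one chord slope to each excursion of $\sigma_i$, and uses it both when $\sigma_i$ leaves a level and when it returns. The pairing with the trajectory remains exact by (20), while integral terms behave as for a fixed scalar nonlinearity by (21). No second derivative of $h_i$ occurs, which avoids the obstruction described in [4].

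This mechanism is not specific to PID control. Consider a cyclic system $\dot X_i=h_i(X_i,X_{i-1})$ of dimension $n\ge3$, with $C^1$ functions $h_i$ of bounded gradient. Let $\partial h_i/\partial X_{i-1}$ be negative for $i=1$ and positive otherwise. Suppose its modulus $c_i$ is bounded away from zero and $\partial h_i/\partial X_i\le-c_i/\gamma_i$ for constants $\gamma_i>0$.

These bounds define compact convex gradient sets on which $J=\operatorname{diag}(c_i)(B-\Delta)$. Here $\Delta\ge0$ is diagonal, and $B$ has diagonal entries $-1/\gamma_i$, subdiagonal entries $1$, and upper-right entry $-1$. Arcak and Sontag [14] proved that a diagonal $\Lambda>0$ with $B\Lambda+\Lambda B^\top<0$ exists exactly when

$$
\gamma_1\cdots\gamma_n<\sec^n(\pi/n).
$$

In that case $Y=\Lambda\operatorname{diag}(c_i)$ satisfies (13). Under these derivative bounds, the secant criterion thus gives global exponential stability without the additive separation of $h_i$ assumed in the nonlinear model of [14].

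### B. Relation to the necessary condition

At frequency $\omega$, a linear link of unit weight has its gain in the rectangle with corners $\pm M_1\pm\mathrm i\omega M_2$. Long rings rotate a corner through a dense set of phases. They therefore force the controller to tolerate the whole open disk bounded by the circle through the four corners.

Lemma 3 shows that nonlinear links demand nothing more. In the transposed system, the mixed term between position and velocity coupling is an exact derivative. It can be moved into the certificate and need not be estimated.

No common quadratic Lyapunov function can prove Theorem 2, since such functions already miss part of the region for one agent [6, Proposition 3]. On the other hand, a particular fixed graph may admit gains outside (15). We do not characterize those gains.

## VI. Numerical Illustration

Take $L_1=L_2=0$, $M_1=M_2=M$, and $(k_P,k_I,k_D)=(2,1,2)$. Then $\chi(s)=(s+1)(s^2+s+1)$ and

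$$
|\chi(\mathrm i\omega)|^2-M^2\omega^2(1+\omega^2)=(1+\omega^2)\big[(\omega^2-1)^2+(1-M^2)\omega^2\big].
$$

These gains therefore regulate the class exactly when $M\le1$. The choice $\mu=\nu=1$ gives $\delta_1=\delta_2=1$ in (26). For example, the network

$$
f_i=-x_{1i}^3-x_{2i}^3+u_i+u_i^3+\sin\Big(\sum_{j\ne i}w_{ij}\sqrt{1+x_{1j}^2+x_{2j}^2}\Big)
$$

is regulated for every $N$ and every nonnegative $W$ with $\rho(W)<1$.

If $M>1$, take the two-agent ring with $1/M<w<1$. Its in-phase mode has the unstable polynomial $(s+1)\big(s^2+(1-wM)s+1\big)$. For comparison, the norm-based test (17) at $\omega=1$ requires $M<3/(2\sqrt5)\approx0.671$.

## VII. Conclusion

For autonomous systems with compact convex gradient bounds, uniform integral-type certificates for the transposed family prove stability of the original nonlinear system. The underlying adjoint yields the exact topology-independent PID region for $\mathcal N_{L,M}$, and an exact test for every controller (6) on $\mathcal A_M$. Exact regions for a fixed graph, coupling between inputs, and agents with configuration-dependent inertia are not settled here.

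## References

[1] L. Guo, "Feedback and uncertainty: Some basic problems and results," *Annu. Rev. Control*, vol. 49, pp. 27–36, 2020.

[2] C. Zhao and L. Guo, "PID controller design for second order nonlinear uncertain systems," *Sci. China Inf. Sci.*, vol. 60, Art. no. 022201, 2017.

[3] J. Zhang and L. Guo, "Theory and design of PID controller for nonlinear uncertain systems," *IEEE Control Syst. Lett.*, vol. 3, pp. 643–648, 2019.

[4] S. Yao, "A less conservative sufficient condition for PID stabilization of scalar second-order nonlinear uncertain systems," arXiv:2606.03213, 2026.

[5] C. Zhao, J. Zhu, and L. Guo, "Necessary and sufficient criteria for global PID regulation of nonlinear uncertain systems," arXiv:2610.32703, 2026.

[6] C. Zhao, "Exact PID and PI gain regions for uncertain non-affine MIMO systems," arXiv:2609.11130, 2026.

[7] S. Yuan, C. Zhao, and L. Guo, "Uncoupled PID control of coupled multi-agent nonlinear uncertain systems," *J. Syst. Sci. Complex.*, vol. 31, pp. 4–21, 2018.

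[8] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[9] R. Reissig, G. Sansone, and R. Conti, *Non-linear Differential Equations of Higher Order*. Noordhoff, 1974.

[10] R. Goebel, A. R. Teel, T. Hu, and Z. Lin, "Conjugate convex Lyapunov functions for dual linear differential inclusions," *IEEE Trans. Autom. Control*, vol. 51, pp. 661–666, 2006.

[11] B. Hambly and T. Lyons, "Uniqueness for the signature of a path of bounded variation and the reduced path group," *Ann. of Math.*, vol. 171, pp. 109–167, 2010.

[12] J. Bernat and J. Llibre, "Counterexample to Kalman and Markus–Yamabe conjectures in dimension larger than 3," *Dynam. Contin. Discrete Impuls. Systems*, vol. 2, pp. 337–379, 1996.

[13] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[14] M. Arcak and E. D. Sontag, "Diagonal stability of a class of cyclic systems and its connection with the secant criterion," *Automatica*, vol. 42, pp. 1531–1537, 2006.
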